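# exactly how optimality structures sparse dictionaries

Claude

*Autonomous unpublished manuscript*

### necessary and sufficient conditions, and sharp limits on hierarchy

## abstract

The objective used to train sparse autoencoders (SAEs) forbids some feature patterns, whatever the network under study does. Dorrell (2026) showed that locally optimal dictionary learning features satisfy a convex hull condition, so that no feature fires only inside another. That condition is not sufficient, and it permits hierarchies that are arbitrarily close to exact. Which patterns are really allowed? We give a necessary and sufficient condition for a dictionary and code to be locally optimal for some dataset. It holds at every width and needs no data model. For almost every fixed dataset, local optimality reduces to stationarity and one eigenvalue computation. For almost every dictionary, we then determine the closure of the set of co-activation statistics that optima can have. This yields sharp bounds on soft hierarchies: if a feature has an antipodal partner, every feature orthogonal to it must place at least half its activity where it is off. Finally, we show that with $N$ datapoints strict spurious minima survive up to width of order $N^2/\log^2N$, which is optimal up to the logarithms.

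## 1 introduction

SAEs describe a neural representation as a sparse nonnegative combination of learnt directions (Bricken et al., 2023). Their features split, absorb one another and form dense antipodal pairs (Chanin et al., 2024; Sun et al., 2025). Before attributing such behaviour to the network, one needs to know what the training objective forces.

Dorrell (2026) approached this through local optimality. The main result of that paper is a first-order condition: the cosines between one atom and the others must lie in a convex hull built from the datapoints on which that atom's feature is off. This excludes exact hierarchies, in which a child feature fires only when its parent does.

The paper notes two limitations. The condition is only necessary, so passing it does not show that a representation could be optimal. It can also be met by a single exceptional datapoint, so it says little about a child that almost always fires inside its parent.

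We remove both limitations. Our main result, Theorem 1, characterises the dictionaries, codes and residual patterns that occur at local minima. Sufficiency lets us construct optima to order, and so prove that constraints are the best possible. We use this to find all the constraints on co-activation statistics, and to locate the width at which the loss stops having strict spurious minima.

## 2 related work: three threads

**Local Identifiability.** Dorrell's condition adapts one of Gribonval & Schnass (2010), who study signed codes with exact reconstruction. They prove that its strict form is sufficient when the dictionary is a basis (their Theorem 3.2), and our Proposition 3(a) is the analogue of that result. For overcomplete dictionaries they give a first-order test (their Lemma B.3), which is inconclusive when a directional derivative vanishes. Later work treats random codes or complete dictionaries (Geng et al., 2011; Wu & Yu, 2018; Wang et al., 2020). We treat arbitrary codes and dictionaries in the penalised nonnegative problem, including the directions on which first-order tests are silent.

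**Second-Order Theory.** Standard second-order conditions leave a gap between a necessary weak inequality and a sufficient strict one (Bonnans & Shapiro, 2000). Our compactness arguments come from that theory. What is new in Theorem 1 is that the gap closes for this problem. Drusvyatskiy et al. (2016) close it for semialgebraic problems under a generic linear perturbation of all variables. Theorem 2 borrows their selection strategy but perturbs only the data. Our language of motions follows rigidity theory (Connelly & Whiteley, 1996), which Krone & Kubjas (2021) applied to nonnegative factorisation. Proving hardness through copositivity goes back to Murty & Kabadi (1987).

**Hierarchy & Width.** Absorption and splitting have been analysed for particular families of data (Chanin et al., 2024; Zhang et al., 2026; Dalili & Mahdavi, 2026). Our bounds hold for every dataset. Bach et al. (2008) and Haeffele & Vidal (2015) show that wide factorisations inherit good properties from a convex problem. Waldspurger & Waters (2020) prove that the corresponding width bound for semidefinite programs is essentially tight. Theorem 6 gives a result of that kind for dictionary learning.

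## 3 problem, first-order conditions, & outline

**Dictionary Learning & Notation.** The data form a matrix $X\in\mathbb R^{n\times N}$. The dictionary $W\in\mathbb R^{n\times K}$ has columns $w_d$, called atoms. The code $Z\in\mathbb R^{K\times N}$ has entries $z_{di}$, rows $z_d$ and columns $z^{[i]}$. With $\lambda>0$, we minimise

$$
\mathcal L(W,Z,b)=\tfrac12\|WZ+b\mathbf 1^T-X\|^2+\lambda\sum_{d,i}z_{di},\qquad Z\ge0,\quad\|w_d\|=1. \tag{1}
$$

Matrix norms and inner products are Frobenius. This is $N/2$ times Eq. 1 of Dorrell (2026).

Write $m_d=\sum_i z_{di}$ and $\cos\theta_{dk}=w_d^Tw_k$. A feature is *live* if $m_d>0$. Except in Section 6, we assume that all features are live. Deleting dead features preserves local optimality, so our necessary conditions apply to the live part of any local minimum.

**Stationarity.** Define the scaled residuals and the slacks by

$$
R=(X-WZ-b\mathbf 1^T)/\lambda,\qquad s_{di}=1-w_d^Tr^{[i]},\qquad S=(s_{di}).
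$$

Every local minimum satisfies the first-order conditions (Dorrell, 2026, App. B.2; rederived in App. A.1)

$$
R\mathbf 1=0,\qquad s_{di}\ge0,\qquad s_{di}z_{di}=0,\qquad Rz_d=m_dw_d. \tag{2}
$$

**The Convex Hull Condition.** From (2),

$$
\sum_i s_{di}=N,\qquad \sum_i s_{di}z_{ki}=m_k(1-\cos\theta_{dk}). \tag{3}
$$

Normalise each feature by its mean, $\tilde z_{ki}=Nz_{ki}/m_k$. Using the weights $s_{di}/N$ gives Dorrell's condition, which we have shifted by $\mathbf 1$:

$$
\mathbf 1-W^Tw_d\in\operatorname{conv}\{\tilde z^{[i]}:z_{di}=0\}\quad\text{for every }d. \tag{4}
$$

The same weights give the feature-residual condition of that paper.

**Outline.**

- Section 4 replaces these conditions by necessary and sufficient ones.
- Section 5 derives the exact constraints on co-activation, and strengthens (4).
- Section 6 constructs spurious minima in very wide dictionaries.

Proofs are in the appendices.

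## 4 exact optimality conditions

**Equivalent Codes.** Call $Z'\ge0$ *equivalent* to $Z$ if it has the same total activity and $W(Z'-Z)$ has identical columns. After adjusting the bias, $Z'$ gives the same reconstruction and the same loss. Let $J$ be the union of the supports of all equivalent codes. If $Z$ is the only one, $J$ is just its support.

**Neutral Motions.** Call $V\in\mathbb R^{n\times K}$ *tangent* if $v_d\perp w_d$ for all $d$. A *motion* is a direction $u=(V,Y,\beta)$ for $(W,Z,b)$ with $V$ tangent and $y_{di}\ge0$ outside $J$. Put

$$
Au=VZ+WY+\beta\mathbf 1^T,\qquad q(u)=\sum_dm_d\|v_d\|^2-2\langle R,VY\rangle,\qquad H_\lambda(u)=\|Au\|^2+\lambda q(u).
$$

A motion is *neutral* if $Au=0$ and $\sum_{d,i}y_{di}=0$. To first order, it changes neither the reconstruction nor the penalty. Equivalent codes and neutral motions depend only on $(W,Z)$.

Let $\mathcal E$ be the linear space of directions with $V$ tangent and $y_{di}=0$ wherever $s_{di}>0$. Let $\mathcal C$ be the cone of motions in $\mathcal E$, and set

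$$
\lambda^*=\inf\Big\{\frac{\|Au\|^2}{-q(u)}:u\in\mathcal C,\ q(u)<0\Big\},\qquad\inf\emptyset=\infty .
$$

**Theorem 1.** *Fix $(W,Z,b)$ and any $R\in\mathbb R^{n\times N}$. For each $\lambda>0$, consider (1) with penalty $\lambda$ and data $X_\lambda=WZ+b\mathbf 1^T+\lambda R$. Then $(W,Z,b)$ is a local minimum for some $\lambda>0$ if and only if both of the following hold:*

- **(C1)** *The conditions (2) hold for every code equivalent to $Z$, with $m_d$ the row sums of that code.*
- **(C2)** *Every neutral motion with $V\neq0$ has $q(u)>0$.*

*In that case $\lambda^*>0$, and the point is a local minimum for every $\lambda<\lambda^*$ and for no $\lambda>\lambda^*$. For $\lambda<\lambda^*$ it is a strict local minimum if $Z$ has no other equivalent code.*

Every dataset has the form $X_\lambda$ for some $R$. Call $(W,Z)$ *realisable* if it is locally optimal for some dataset, bias and penalty. Then $(W,Z)$ **is realisable exactly when some $R$ satisfies (C1) and (C2)**. Local optimality places no further constraints on features.

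**Intuition.** One would expect only $q\ge0$ to be necessary, with higher derivatives deciding the case $q=0$. But suppose a neutral motion moves the dictionary and has $q=0$. Let the code overshoot, replacing $Y$ by $(1+\epsilon)Y$. This lowers $q$ by order $\epsilon$, while $\|Au\|^2$ rises only by order $\epsilon^2$. The borderline case is therefore always unstable.

To see that (C2) matters, take $W=I_2$ and the four codes $(0,1),(1,0),(2,1),(1,2)$. They satisfy (4), and some $R$ satisfies all of (2) (App. C.2). Let $\Omega$ be rotation by a right angle. The motion $(-\Omega,\ \Omega(Z-\mathbf 1\mathbf 1^T),\ \Omega\mathbf 1)$ is neutral, and $q=-8$ for every such $R$. So this representation is optimal for no dataset.

**A Test for Typical Data.** Theorem 1 involves a cone, and for a fixed dataset it leaves the value $\lambda=\lambda^*$ undecided. Both complications disappear, almost surely, once the data contain any noise with a density.

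**Theorem 2.** *Fix $n$, $N$ and $\lambda$. For Lebesgue-almost every $X$, the following holds at every width and every feasible $(W,Z,b)$ with live features. The point is a local minimum if and only if (2) holds and $H_\lambda$ is positive semidefinite on $\mathcal E$.*

This requires the eigenvalues of one symmetric matrix of size at most $nK+NK+n$.

**When Is the Hull Enough?** Say that (4) holds *strictly* if each point lies in the interior of its hull, taken within the hyperplane $\{\tilde z_d=0\}$.

**Proposition 3.**

*(a) If the atoms are linearly independent and (4) holds strictly, then $(W,Z)$ is realisable.*

*(b) If the atoms are distinct and linearly dependent, some $Z$ satisfies (4) strictly although $(W,Z)$ is not realisable.*

*(c) Deciding realisability is coNP-hard, even for $W=I$ and rational $Z$ satisfying (4).*

Thus the hull test is incomplete for every overcomplete dictionary with distinct atoms. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test for realisability can replace Theorem 1.

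## 5 co-activation, soft hierarchies, & dense features

We now turn to what Theorem 1 says about which features fire together.

**Co-activation Profiles.** Let $T_i=\{d:z_{di}>0\}$. Treat the bias as feature $0$, with $z_{0i}=1$ and $w_0=0$. For $k=0,\dots,K$ and $T\subseteq\{1,\dots,K\}$, define

$$
\pi_k(T)=\sum_{i:T_i=T}z_{ki}\Big/\sum_iz_{ki}.
$$

So $\pi_0(T)$ is the frequency of the firing pattern $T$. For $k\ge1$, $\pi_k(T)$ is the share of feature $k$'s activity that occurs in that pattern. A *profile* is any family of distributions $(\pi_0,\dots,\pi_K)$ in which $\pi_k$, for $k\ge1$, is supported on sets containing $k$.

The dictionary defines a polyhedron and its faces,

$$
P=\{r:W^Tr\le\mathbf 1\},\qquad P_T=\{r\in P:w_d^Tr=1\text{ for all }d\in T\}.
$$

Call $W$ *simple* if, for each $r\in P$, the columns with $w_d^Tr=1$ are linearly independent. For $n\ge2$ almost every dictionary is simple, since generically any $n$ atoms are independent and no $n+1$ lie on an affine hyperplane.

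**Theorem 4.** *The profile of any local minimum satisfies*

$$
w_k\in\sum_T\pi_k(T)\,P_T\qquad(k=0,\dots,K), \tag{5}
$$

*where the sum is a Minkowski sum with zero-weight terms omitted. Conversely, if $W$ is simple, every profile satisfying (5) is a limit of profiles of strict local minima with dictionary $W$, for suitable datasets and penalties.*

**A Smaller Hull.** Define the cost of cancelling atom $d$ using the dictionary,

$$
\gamma_d=\min\{\mathbf 1^Tc:c\ge0,\ Wc=-w_d\},
$$

with $\gamma_d=\infty$ if this is impossible. An antipodal partner gives $\gamma_d=1$. If the convex hull of the atoms contains the centred ball of radius $\tau$, then every $\gamma_d\le1/\tau$. For $k\ne d$, let

$$
\operatorname{leak}(k|d)=\frac1{m_k}\sum_{i:z_{di}=0}z_{ki}
$$

be the share of $k$'s activity that occurs while $d$ is off. An exact hierarchy has leak zero.

**Corollary 5.** *At any local minimum:*

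*(a) The inclusion (4) holds with convex weights that are all at most $(1+\gamma_d)/N$.*

*(b) Feature $d$ is off on at least a fraction $1/(1+\gamma_d)$ of the data.*

*(c) For $k\neq d$,*

$$
\operatorname{leak}(k|d)\ \ge\ \alpha_{k|d}:=\inf\{\alpha\in[0,1]:w_k\in(1-\alpha)P_{\{k,d\}}+\alpha P_{\{k\}}\}\ \ge\ \frac{1-\cos\theta_{dk}}{1+\gamma_d}.
$$

*For every simple $W$, the number $\alpha_{k|d}$ is exactly the infimum of the leak over all realisable $(W,Z)$.*

Part (a) replaces the convex hull by a reduced convex hull, in the sense of Bennett & Bredensteiner (2000). When $\gamma_d$ is finite, a fixed fraction of the data must take part in satisfying it.

**Soft Hierarchies.** Condition (4) gives no positive lower bound on the leak. With distinct atoms, any code passes it once we append one one-hot datapoint per feature and enough silent ones (App. C.3). The bound in (c) depends on the dictionary alone, and is independent of $N$, $\lambda$ and the data. In particular, whenever the atoms are distinct and positively span $\mathbb R^n$, all hierarchies stay a definite distance from exact.

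The explicit bound in (c) cannot be improved in general. For the dictionary $\{\pm e_j\}$, the infimum of the leak between orthogonal features is exactly $1/2$. For the regular simplex it is exactly $1/n$.

**Dense Antipodal Pairs.** By (b), each member of an exactly antipodal pair fires on at most half the data. Dorrell (2026) explained this empirical ceiling (Sun et al., 2025) using scalar inputs. It holds in every dimension, for every dataset, and whatever other features are present.

## 6 spurious minima in wide dictionaries

Width $N$ suffices to reach the smallest possible loss, by giving each datapoint its own atom. Guarantees about the landscape start much later. Dorrell (2026) obtains convexity in $Z^TZ$ at width $N(N+1)/2$, and Haeffele & Vidal (2015) obtain non-increasing paths to a global minimum beyond width $nN$. Could a width of order $N$ be enough? Sufficiency lets us show that it is not.

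**Theorem 6.** *Let $\nu=\min(n,N-1)\ge2$, and allow dead features.*

*(a) Every local minimum has at most $N\nu/2$ distinct live atoms. If $K>N\nu/2$, every non-global local minimum is joined to a point of lower loss by a path on which the loss never increases.*

*(b) If $\nu\ge36$, then for every width $K$ with*

$$
N\le K\le\frac{N\nu}{480\log_2^2\nu}
$$

*there are a dataset and a penalty for which (1) has a strict local minimum that is not global.*

Part (a) improves the Haeffele–Vidal count by a constant factor. The main content is (b): strict spurious minima disappear at width $N\nu$, up to a factor $O(\log^2\nu)$. In the construction, features are cycles in a layered graph and datapoints are its edges. Conservation of flow at the vertices prevents the code from deforming, although there are far more features than datapoints.

## 7 discussion

We have characterised the representations that local optimality permits, and the co-activation statistics that they can display. Overcompleteness changes the picture given by the convex hull condition. With independent atoms, its strict form is sufficient, and almost exact hierarchies can be optimal. When atoms can cancel one another, it is no longer sufficient, and almost exact hierarchies are excluded too.

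Several questions remain. Like those of Dorrell (2026), our results concern freely optimised codes, and a restricted SAE encoder need not obey them. We have not tested them on trained SAEs. Our converses produce local minima, so global optimality may impose more. For a fixed dataset in the exceptional null set of Theorem 2, we do not decide the case $\lambda=\lambda^*$. Finally, we do not know whether the logarithms in Theorem 6 are needed.

## A Exact Local Optimality Conditions

### A.1 Preamble

**Stationarity.** At a local minimum, varying $b$ gives $R\mathbf 1=0$. Since $\partial\mathcal L/\partial z_{di}=\lambda s_{di}$, we get $s_{di}\ge0$ and $s_{di}z_{di}=0$. Varying $w_d$ on the sphere shows that $Rz_d$ is a multiple of $w_d$. The multiple is $w_d^TRz_d=\sum_i(1-s_{di})z_{di}=m_d$. This proves (2).

**An exact expansion.** Suppose $R\mathbf 1=0$ and $Rz_d=m_dw_d$ for all $d$. Let $u=(V,Y,\beta)$ be any triple such that $W+V$ has unit columns. Then $2w_d^Tv_d=-\|v_d\|^2$, so $\langle R,VZ\rangle=-\frac12\sum_dm_d\|v_d\|^2$. The reconstruction changes by $Au+VY$, and expanding the square gives

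$$
\mathcal L(W+V,Z+Y,b+\beta)-\mathcal L(W,Z,b)=\lambda\langle S,Y\rangle+\tfrac12\|Au+VY\|^2+\tfrac\lambda2q(u). \tag{6}
$$

This is an identity for the polynomial in (1), and does not use the signs of the entries of $Z$.

**The cone.** Now assume (2). For tangent $V$ we have $\langle R,VZ\rangle=0$, so

$$
\langle S,Y\rangle=\sum_{d,i}y_{di}-\langle R,Au\rangle. \tag{7}
$$

Given an equivalent code $Z'$, apply (7) to $(0,Z'-Z,\beta)$, with $\beta$ chosen to make $Au=0$. We get $\langle S,Z'\rangle=0$. Hence $S$ vanishes on $J$.

It follows that every motion has $\langle S,Y\rangle\ge0$, with equality exactly on $\mathcal C$. By (7), **the neutral motions are $\mathcal C\cap\ker A$**.

**Flat directions.** Let $\mathcal F$ be the set of neutral motions with $V=0$. By averaging, some equivalent code $Z^\circ$ has support $J$. If $(0,Y,\beta)\in\mathcal F$, then $Z^\circ+tY$ is an equivalent code for small $t>0$, so $Y$ is supported on $J$. Conversely, each difference of equivalent codes, with its bias adjustment, lies in $\mathcal F$. So $\mathcal F$ is the linear space spanned by these differences, and $\mathcal C+\mathcal F=\mathcal C$.

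Given (2), condition (C1) therefore says that $Ry_d=(\sum_iy_{di})w_d$ throughout $\mathcal F$. The component of this equation along $w_d$ is automatic, because $S$ vanishes on $J$. Since $\langle R,VY\rangle=\sum_dv_d^TRy_d$, condition (C1) is equivalent to

$$
\langle R,VY\rangle=0\quad\text{for all tangent }V\text{ and all }(0,Y,\beta)\in\mathcal F. \tag{8}
$$

Under (8), adding an element of $\mathcal F$ to a motion changes neither $Au$ nor $q(u)$. Let $\mathcal K$ be the compact set of unit vectors in $\mathcal C\cap\mathcal F^\perp$.

### A.2 Closing the Gap

**Lemma 7.** *Assume (2). Then $\lambda^*>0$ if and only if (C1) and (C2) hold. In that case $H_\lambda>0$ on $\mathcal K$ for all $0<\lambda<\lambda^*$.*

*Proof.* Suppose $\lambda^*>0$, so that $H_\lambda\ge0$ on $\mathcal C$ for some $\lambda>0$. For tangent $V$, $(0,Y,\beta)\in\mathcal F$ and every real $t$,

$$
0\le H_\lambda(V,tY,t\beta)=H_\lambda(V,0,0)-2\lambda t\langle R,VY\rangle .
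$$

This forces (8), and hence (C1).

Next let $u=(V,Y,\beta)$ be neutral, so that $q(u)\ge0$. Suppose $q(u)=0$, and put $\mu=\sum_dm_d\|v_d\|^2=2\langle R,VY\rangle$. For $\epsilon>0$ the motion $(V,(1+\epsilon)Y,\beta)$ lies in $\mathcal C$, so

$$
0\le H_\lambda(V,(1+\epsilon)Y,\beta)=\epsilon^2\|WY\|^2-\lambda\mu\epsilon .
$$

Taking $\epsilon$ small gives $\mu=0$. All features are live, so $V=0$. This proves (C2).

Conversely, assume (C1) and (C2). A neutral motion in $\mathcal K$ is not in $\mathcal F$, so it has $V\ne0$ and $q>0$. Thus $\|Au\|$ is bounded away from zero on the compact set $\{u\in\mathcal K:q(u)\le0\}$. By homogeneity and invariance under $\mathcal F$, the infimum defining $\lambda^*$ can be taken over $\mathcal K$. It is therefore positive.

Finally, let $u\in\mathcal K$ and $0<\lambda<\lambda^*$. If $q(u)<0$, then $H_\lambda(u)>0$ by the definition of $\lambda^*$. If $q(u)\ge0$, then $H_\lambda(u)>0$ because $Au$ and $q(u)$ do not both vanish. ∎

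### A.3 Necessity in Theorem 1

Suppose the point is a local minimum at $\lambda$. Then (2) holds. For small $\epsilon>0$, the code $Z^\epsilon=(1-\epsilon)Z+\epsilon Z^\circ$, with its adjusted bias, gives a nearby point of equal loss. That point is also a local minimum, has the same $R$, and so satisfies (2).

Take $u\in\mathcal C$. Starting from that point, move the atoms to $(w_d+tv_d)/\|w_d+tv_d\|$, the code by $tY$ and the bias by $t\beta$. This is feasible for small $t>0$, because $Z^\epsilon$ has support $J$. By (6), the loss changes by $\frac{t^2}2H^\epsilon_\lambda(u)+O(t^3)$, where $H_\lambda^\epsilon$ is formed from $Z^\epsilon$. Hence $H_\lambda^\epsilon(u)\ge0$.

Letting $\epsilon\to0$ gives $H_\lambda\ge0$ on $\mathcal C$, that is, $\lambda\le\lambda^*$. Lemma 7 now gives (C1) and (C2).

### A.4 Sufficiency in Theorem 1

Assume (C1) and (C2), and let $0<\lambda<\lambda^*$. Write $\xi=(W,Z,b)$. The polynomial $\mathcal L$ is constant on $\xi+\mathcal F$. We show that all other feasible points near $\xi$ have strictly larger loss, which proves both local minimality and the claim about strictness.

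Suppose instead that there are feasible $\xi_j\to\xi$ outside $\xi+\mathcal F$ with $\mathcal L(\xi_j)\le\mathcal L(\xi)$. Let $\bar\xi_j$ be the orthogonal projection of $\xi_j$ onto $\xi+\mathcal F$. Write

$$
\xi_j-\bar\xi_j=t_ju_j,\qquad u_j=(V_j,Y_j,\beta_j)\in\mathcal F^\perp,\quad\|u_j\|=1,\quad t_j>0 .
$$

Then $t_j\to0$ and $\bar\xi_j\to\xi$. Pass to a subsequence with $u_j\to u=(V,Y,\beta)$.

The unit-norm constraints make $V$ tangent. The code of $\bar\xi_j$ vanishes outside $J$, so $Y_j\ge0$ there. Hence $u$ is a motion and $\langle S,Y_j\rangle\ge0$.

By (C1) and linearity, (6) applies at $\bar\xi_j$. It gives

$$
0\ \ge\ \lambda t_j\langle S,Y_j\rangle+\tfrac{t_j^2}2\big(H_\lambda(u)+o(1)\big).
$$

Dividing by $t_j$ shows that $\langle S,Y\rangle=0$, so $u\in\mathcal K$. Dropping the nonnegative first term and dividing by $t_j^2$ shows that $H_\lambda(u)\le0$. This contradicts Lemma 7, and completes the proof of Theorem 1. ∎

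## B Typical Datasets

Here we prove Theorem 2. A countable union of null sets is null, so we may fix $K$. Write $H(\cdot,\cdot)$ for the symmetric bilinear form of $H_\lambda$. At a point satisfying (2), let $\mathcal E_J\subseteq\mathcal C$ be the linear space of directions with $V$ tangent and $Y$ supported on $J$.

### B.1 Stationary Points Are Typically Regular

Call a live point satisfying (2) *regular* if, for every $\dot X\in\mathbb R^{n\times N}$, there is $\dot u\in\mathcal E_J$ with

$$
H(\dot u,u)=\langle\dot X,Au\rangle\quad\text{for all }u\in\mathcal E. \tag{9}
$$

We use four standard facts about semialgebraic sets (van den Dries, 1998):

1. Sets defined by first-order formulas over the reals are semialgebraic.
2. A semialgebraic set of positive measure has interior.
3. A semialgebraic family of nonempty sets has a semialgebraic selection.
4. A semialgebraic map on an open set is $C^1$ on a dense open subset.

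Suppose the datasets that have an irregular live stationary point form a set of positive measure. By these facts, on some open set there is a $C^1$ choice $X\mapsto(W,Z,b)$ of such points. There are finitely many zero patterns for $Z$ and $S$, so after shrinking the open set both patterns are constant.

Let $\dot u=(\dot W,\dot Z,\dot b)$ be the derivative in the direction $\dot X$. Then $\dot u\in\mathcal E_J$ and $\lambda\dot R=\dot X-A\dot u$. Differentiating (2) and the vanishing slacks gives

$$
\dot R\mathbf 1=0,\qquad \dot Rz_d+R\dot z_d=m_d\dot w_d+\dot m_dw_d,\qquad w_d^T\dot r^{[i]}=-\dot w_d^Tr^{[i]}\ \text{ if }s_{di}=0 .
$$

Hence, for $u\in\mathcal E$,

$$
\langle\dot R,Au\rangle=\sum_dm_d\dot w_d^Tv_d-\langle R,V\dot Z+\dot WY\rangle .
$$

The right side is the bilinear form of $q$ at $(\dot u,u)$. Substituting $\lambda\dot R=\dot X-A\dot u$ yields (9), a contradiction. So, for almost every $X$, all live stationary points are regular. Fix such an $X$.

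### B.2 The Test Is Sufficient

Suppose (2) holds and $H_\lambda$ is positive semidefinite on $\mathcal E$. If $u\in\mathcal E$ has $H_\lambda(u)=0$, then $H(\dot u,u)=0$ for all $\dot u\in\mathcal E$, and (9) gives $Au=0$.

The kernel of $H_\lambda$ on $\mathcal E$ thus lies in $\ker A$. So $H_\lambda(u)\ge c\|Au\|^2$ on $\mathcal E$ for some $c\in(0,1)$. This gives $\lambda^*\ge\lambda/(1-c)>\lambda$. By Lemma 7 and Theorem 1, the point is a local minimum.

### B.3 The Test Is Necessary

At a local minimum, $H_\lambda\ge0$ on $\mathcal C$. It suffices to show that $s_{di}=0$ implies $(d,i)\in J$, because then $\mathcal C=\mathcal E$.

Suppose $s_{di}=0$ and $(d,i)\notin J$. The affine space $(0,e_de_i^T,0)+\mathcal E_J$ lies in $\mathcal C$. The quadratic $H_\lambda$ is bounded below on it, so it attains its minimum at some $u=(V,Y,\beta)$. This $u$ has $y_{di}=1$, and $H(u,\cdot)$ vanishes on $\mathcal E_J$.

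By (9), $Au=0$, so $u$ is neutral. Testing against $(V,0,0)\in\mathcal E_J$ gives $\langle R,VY\rangle=\sum_km_k\|v_k\|^2$. Therefore $q(u)\le0$, and (C2) forces $V=0$. Then $u\in\mathcal F$, so $Y$ is supported on $J$. This contradicts $y_{di}=1$. ∎

## C When the Hull Condition Suffices

### C.1 Two Consequences of Theorem 1

**Lemma 8.** *If (2) holds and every neutral motion has $y_d=c_dz_d$ for some scalars $c_d$, then (C1) and (C2) hold.*

*Proof.* For such $Y$ and any tangent $V$, we have $\langle R,VY\rangle=\sum_dc_dm_dv_d^Tw_d=0$. This gives (8). It also gives $q(u)=\sum_dm_d\|v_d\|^2$ on neutral motions. ∎

**Lemma 9.** *At a local minimum, the distinct atoms active on any one datapoint are linearly independent.*

*Proof.* Suppose $\sum_dc_dw_d=0$ is a nontrivial relation among distinct atoms active on datapoint $i$. Taking the inner product with $r^{[i]}$ gives $\sum_dc_d=0$. Adding a small multiple of $c$ to $z^{[i]}$ therefore gives an equivalent code. By (C1), $c_d(r^{[i]}-w_d)=0$ for all $d$. At least two $c_d$ are nonzero, so two distinct atoms both equal $r^{[i]}$, which is impossible. ∎

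### C.2 Proof of Proposition 3(a)

Let the atoms be independent and suppose (4) holds. Let $s_{di}/N$ be the convex weights in (4), with $s_{di}=0$ when $z_{di}>0$. They satisfy (3). Set

$$
R=W(W^TW)^{-1}(\mathbf 1\mathbf 1^T-S).
$$

The slack matrix of $R$ is $S$. By (3), $R\mathbf 1=0$ and $W^TRz_k=m_kW^TWe_k$. Since $Rz_k$ lies in the span of the atoms, $Rz_k=m_kw_k$. So (2) holds.

If (4) holds strictly, we may choose $s_{di}>0$ whenever $z_{di}=0$. Moreover, the codes of those datapoints affinely span the hyperplane on which coordinate $d$ vanishes. A neutral motion has

$$
Y=-(W^TW)^{-1}W^T(VZ+\beta\mathbf 1^T),
$$

so $y_{di}$ is an affine function of $z^{[i]}$. The motion lies in $\mathcal C$, so this function vanishes on that hyperplane. Hence $y_d=c_dz_d$, and Lemma 8 and Theorem 1 apply. ∎

### C.3 Proof of Proposition 3(b)

Take any code. Append the columns $e_1,\dots,e_K$, and then many zero columns. The hull for feature $d$ now contains $0$ and $(N/m_k)e_k$ for each $k\ne d$. The $m_k$ stay fixed as $N$ grows, and $0<1-\cos\theta_{dk}\le2$. So (4) holds strictly for large $N$.

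If the original code has a column on which all features are active, Lemma 9 shows that the result is not realisable. ∎

### C.4 Proof of Proposition 3(c)

**A code with prescribed motions.** Let $a$ be a $K\times K$ integer matrix with zero diagonal and rows $a_d$. Let $G_d$ consist of $0$, $a_d$, and plus and minus a rational basis of $\{g:g_d=0,\ a_d^Tg=0\}$. Rescale these vectors by positive rationals so that their entries lie in $[-\frac12,\frac12]$. Take $W=I$, and let $Z$ have the columns

$$
\mathbf 1-e_d+g\quad\text{and}\quad\mathbf 1+e_d-g\qquad(1\le d\le K,\ g\in G_d).
$$

Every feature has mean $1$. Feature $d$ is off exactly on its own columns of the first kind. The choice $g=0$ gives (4), so by App. C.2 some $R$ satisfies (2).

An equivalent code has the form $Z+c\mathbf 1^T$. Nonnegativity gives $c\ge0$, and equal total activity gives $c=0$. So (C1) reduces to (2).

In a neutral motion, $V=-\Omega$ for some $\Omega$ with zero diagonal, and $y^{[i]}=\Omega(z^{[i]}-\mathbf 1)+c$ with $\sum_dc_d=0$. The sign constraints are $(\Omega g)_d+c_d\ge0$ for $g\in G_d$. Taking $g=0$ gives $c=0$. The remaining constraints say exactly that row $d$ of $\Omega$ is $t_da_d$ for some $t_d\ge0$.

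For every $R$ satisfying (2), we have $R\mathbf 1=0$ and $RZ^T=NI$. Therefore

$$
\frac{q(u)}N=\|\Omega\|^2+2\operatorname{Tr}\Omega^2=\sum_d\|a_d\|^2t_d^2+4\sum_{d<k}a_{dk}a_{kd}\,t_dt_k. \tag{10}
$$

By Theorem 1, $(I,Z)$ is realisable exactly when (10) is positive for all $t\ge0$ with $\Omega\ne0$.

**The reduction.** Take a graph on $p$ vertices with adjacency matrix $\Gamma$, and an integer $2\le\kappa\le p$. Motzkin & Straus (1965) show that the minimum of $t^T(I+\Gamma)t$ over the probability simplex is the reciprocal of the independence number. Put $B=\kappa(I+\Gamma)-\mathbf 1\mathbf 1^T$. Then $t^TBt>0$ for all nonzero $t\ge0$ exactly when there is no independent set of size $\kappa$, which is coNP-complete to decide.

Let $h=p\kappa$. Use two features $j,j'$ for each vertex, and $2h^2$ padding features whose rows in $a$ are zero. Set

$$
a_{jk}=1,\quad a_{kj}=B_{jk}\quad(j<k\le p),\qquad a_{jj'}=h,\quad a_{j'j}=-h.
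$$

Place ones in the padding columns so that $\|a_j\|^2=2h^2+2B_{jj}$ and $\|a_{j'}\|^2=2h^2$. Each of these rows needs between $h^2-p\kappa^2\ge0$ and $h^2+2\kappa\le2h^2$ ones. All other entries are zero.

Writing $t=(t_j)$ and $t'=(t_{j'})$, expression (10) becomes

$$
2h^2\|t-t'\|^2+2\,t^TBt .
$$

This is positive for all nonzero $(t,t')\ge0$ exactly when $t^TBt>0$ for all nonzero $t\ge0$. The construction takes polynomial time. ∎

## D Co-activation Profiles

### D.1 Necessity in Theorem 4

By (2), $r^{[i]}\in P_{T_i}$. For each $k\ge0$, the vector $w_k$ is the average of the $r^{[i]}$ weighted by $z_{ki}$. Grouping datapoints by $T_i$ and using the convexity of $P_T$ gives (5).

### D.2 The Converse

Let $W$ be simple. Its atoms are then distinct, since $w_d\in P$. Choose $r^{k,T}\in P_T$ with $w_k=\sum_T\pi_k(T)r^{k,T}$. For a large integer $M$, we specify codes and residuals in four groups. Activities that are not mentioned are zero.

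1. For each $T$ with $\pi_0(T)>0$, take $\lfloor M^2\pi_0(T)\rfloor$ datapoints with residual $r^{0,T}$ and activity $M^{-4}$ on each feature in $T$.

2. For each $k\ge1$ and each $T$ with $\pi_k(T)>0$, take one datapoint with residual $r^{k,T}$. Give it activity $\pi_k(T)$ on $k$ and $M^{-4}$ on the rest of $T$.

3. Let $g_k=\sum_iz_{ki}(r^{[i]}-w_k)$, summed over the first two groups. Then $g_k\perp w_k$ and $g_k=O(M^{-2})$. For each $k\ge1$, add one datapoint with activity $1/M$ on $k$ and residual $w_k-Mg_k$. For large $M$, its slack is zero for $k$ and positive for every other feature.

4. The residuals so far sum to a vector $\rho=O(1)$, because $\sum_T\pi_0(T)r^{0,T}=0$. Add $M$ datapoints with zero code and residual $-\rho/M$. For large $M$ all their slacks are positive.

Group 3 makes $Rz_k=m_kw_k$, and group 4 makes $R\mathbf 1=0$. So (2) holds.

Let $u$ be a neutral motion, and recall that $y_{di}=0$ wherever $s_{di}>0$. On group 4, $Au=0$ gives $\beta=0$. On group 3 it gives $v_k/M+y_{ki}w_k=0$, so $v_k=0$. Then $Wy^{[i]}=0$ for every $i$, and simplicity gives $Y=0$.

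There is thus no nonzero neutral motion. By Theorem 1, the point is a strict local minimum for the data $X_\lambda$ when $\lambda$ is small. Its profile differs from the prescribed one by $O(1/M)$. ∎

### D.3 Proof of Corollary 5

If $Wc=-w_d$ with $c\ge0$, then every $r\in P$ has $-w_d^Tr=c^TW^Tr\le\mathbf 1^Tc$. Hence

$$
0\le1-w_d^Tr\le1+\gamma_d\qquad(r\in P). \tag{11}
$$

The weights in (4) are $s_{di}/N$, which proves (a). They sum to one and vanish where $d$ is active, which proves (b).

For (c), split (5) for feature $k$ according to whether $d\in T$. This gives $w_k=(1-\alpha)r+\alpha r'$, where $\alpha$ is the leak, $r\in P_{\{k,d\}}$ and $r'\in P_{\{k\}}$. For any such decomposition and finite $\gamma_d$, (11) gives

$$
1-\cos\theta_{dk}=\alpha(1-w_d^Tr')\le\alpha(1+\gamma_d).
$$

When $\gamma_d=\infty$ the explicit bound is zero and holds trivially.

Conversely, given any such decomposition, take $\pi_k=(1-\alpha)\delta_{\{k,d\}}+\alpha\delta_{\{k\}}$, $\pi_0=\delta_\emptyset$, and $\pi_j=\delta_{\{j\}}$ for the other features. This profile satisfies (5). For simple $W$, Theorem 4 gives local minima whose leak tends to $\alpha$. ∎

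**The two examples.** Both dictionaries are simple. For $\{\pm e_j\}$, the decomposition $e_2=\frac12(e_2+e_1)+\frac12(e_2-e_1)$ attains the bound $1/2$.

For the regular simplex with $n\ge2$, we have $\cos\theta_{dk}=-1/n$ and $\gamma_d=n$, so the bound is $1/n$. It is attained by $w_k=\frac1n\sum_{j\ne k}(-nw_j)$, because $-nw_j\in P$ has zero slack for every atom except $w_j$.

## E Wide Dictionaries

### E.1 Proof of Theorem 6(a)

By (2), the live atoms lie in the column space of $R$, which has dimension at most $\nu$. By Lemma 9, each datapoint uses at most $\nu$ distinct atoms.

If an atom is used on only one datapoint $i$, then (2) shows that it equals $r^{[i]}$. Every atom active on $i$ has inner product $1$ with it, so no other atom is used there. Now let each distinct live atom share one unit of charge equally among the datapoints that use it. Each datapoint receives at most $\max(1,\nu/2)=\nu/2$. This proves the count.

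For any feasible $(W',Z',b')$, with change $\Delta$ in the reconstruction, (2) gives

$$
\mathcal L(W',Z',b')-\mathcal L(W,Z,b)=\tfrac12\|\Delta\|^2+\lambda\sum_{d,i}z'_{di}\big(1-w_d'^{\,T}r^{[i]}\big).
$$

So a non-global local minimum has some $\|r^{[i]}\|>1$, as Dorrell (2026) also observes.

If $K>N\nu/2$, some feature is dead or two features share an atom. In the second case, transfer all the activity of one to the other. Then rotate the dead atom to $r^{[i]}/\|r^{[i]}\|$. Neither step changes the loss, and switching that feature on at datapoint $i$ lowers it. ∎

### E.2 One Block

Let $p\ge1$ and $\ell=2p+1$. The features of a block are the cyclic words $\omega\in\{0,1\}^{\mathbb Z_\ell}$. Its datapoints are the pairs $(j,\sigma)\in\mathbb Z_\ell\times\{0,1\}^{p+1}$. Their numbers are

$$
N_0=\ell\,2^{p+1},\qquad K_0=2^\ell=\frac{N_0^2}{2\ell^2}.
$$

Feature $\omega$ has activity $1$ on its $\ell$ *windows* $(j,\omega_j\cdots\omega_{j+p})$, and activity $0$ elsewhere. In $\mathbb R^{N_0}$, set

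$$
w_\omega=z_\omega/\sqrt\ell,\qquad r^{[i]}=\sqrt\ell\,e_i .
$$

The slacks are $0$ on the support of the code and $1$ elsewhere. Each atom is the average of the residuals on its support.

We need the following property:

$(\ast)$ *The atoms of all words that agree on $p$ given consecutive positions are linearly independent.*

Indeed, the other $p+1$ positions form a window, and these words all differ on it. So each of their atoms has a coordinate on which the others vanish.

### E.3 Proof of Theorem 6(b)

**Counting.** Choose the largest $p$ with $3N_0\le\nu$. It exists because $p=1$ gives $N_0=12$. Increasing $p$ by one multiplies $N_0$ by at most $10/3$, so $N_0>\nu/10$. Also $\ell\le2\log_2\nu$. Take $c=\lfloor N/(3N_0)\rfloor\ge N/(6N_0)$ blocks. Their total number of features is

$$
cK_0\ \ge\ \frac{NN_0}{12\ell^2}\ \ge\ \frac{N\nu}{480\log_2^2\nu}.
$$

Keep any $K$ of these features.

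**Embedding.** Choose distinct unit vectors $o_1,\dots,o_c\in\mathbb R^n$ and linear isometries $U_a:\mathbb R^{N_0}\to o_a^\perp$. Send the atoms and residuals of block $a$ through the affine map

$$
x\mapsto\frac{o_a+\eta U_ax}{\sqrt{1+\eta^2}} .
$$

This preserves unit atoms and averages. Projecting onto $o_a^\perp$ shows that it preserves $(\ast)$.

Slacks within a block are multiplied by $\eta^2/(1+\eta^2)$. Slacks between blocks tend to $1-o_a^To_{a'}>0$ as $\eta\to0$. Fix $\eta>0$ small enough that the latter are positive and all residuals have norm below $2$.

There remain $N-cN_0\ge2cN_0$ datapoints. Give them zero code and a common residual that makes $R\mathbf 1=0$. Its norm is below $1$. Now (2) holds, and $S$ vanishes exactly on the support of $Z$.

**Neutral motions.** Let $u$ be neutral. Then $Y$ is supported within the support of $Z$, and a datapoint with zero code gives $\beta=0$. Hence $VZ+WY=0$. Write $y_{\omega,j}$ for the entry of $Y$ at window $j$ of feature $\omega$.

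Fix a block, a position $j$ and a string $\tau\in\{0,1\}^p$. Define $g\in\mathbb R^N$ to be $+1$ on the datapoints $(j,0\tau)$ and $(j,1\tau)$ of that block, $-1$ on $(j+1,\tau0)$ and $(j+1,\tau1)$, and $0$ elsewhere.

A word of the block with $\omega_{j+1}\cdots\omega_{j+p}=\tau$ is active on one datapoint of each sign. Every other feature is active on none of the four. So $Zg=0$, and

$$
0=WYg=\sum_{\omega:\ \omega_{j+1}\cdots\omega_{j+p}=\tau}(y_{\omega,j}-y_{\omega,j+1})\,w_\omega .
$$

By $(\ast)$, every coefficient vanishes. Varying the block, $j$ and $\tau$ shows that each $y_\omega$ is a multiple of $z_\omega$. Lemma 8 gives (C1) and (C2).

If also $V=0$, then $Wy^{[i]}=0$ for every $i$. The atoms active on one datapoint are independent by $(\ast)$, so $Y=0$. Thus $Z$ has no other equivalent code. By Theorem 1, the point is a strict local minimum for the data $X_\lambda$ when $\lambda$ is small.

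**The minimum is not global.** There are $K\ge N$ features, each active on $\ell\ge3$ datapoints. So some datapoint uses two distinct atoms, and there $\|Wz^{[i]}\|<\sum_dz_{di}$.

Since $K\ge N$, we may instead give each datapoint its own atom along $Wz^{[i]}$, with activity $\|Wz^{[i]}\|$. This keeps the reconstruction and strictly lowers the penalty. ∎
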